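\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}

\title{Common multipliers in classical linear vector optimization duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} Strong duality attaches a multiplier matrix to each efficient solution of a linear vector optimization problem. We ask when one matrix serves all efficient solutions, as happens in scalar linear programming. With two objectives this is the case exactly when there are at most two maximal efficient faces. For an ordering cone that is not a half-line, we prove that every compact semialgebraic set occurs, up to homeomorphism, as a set of common multipliers if and only if there are at least four objectives or the cone is not polyhedral. For the componentwise ordering, deciding whether a common multiplier exists is polynomial for two objectives, polynomially equivalent to satisfiability for three, and polynomially equivalent to the existential theory of the reals for four or more. For the Lorentz cone the last level is already reached with three objectives.

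\section{Introduction and preliminaries}

We work with column vectors, and the signs ``$\leqq$'' and ``$\geqq$'' between vectors are meant componentwise. For $S\subseteq\R^k$ we write $\cone S$ for the convex cone generated by $S$, $\lin S$ for its linear hull, and $S^*=\{\lambda:\lambda^Ts\geq0\ \forall s\in S\}$. Throughout, $K\subseteq\R^k$ is a pointed closed convex cone different from $\{0\}$. The set
$$K^{*0}=\{\lambda\in\R^k:\lambda^Tv>0\ \forall v\in K\setminus\{0\}\}$$
is the interior of $K^*$. It is nonempty and lies in an open half-space bounded by a hyperplane through the origin. A polyhedral cone is \textit{rational} if it has rational generators. By the \textit{Lorentz cone} we mean $\{v\in\R^3:v_3\geq\sqrt{v_1^2+v_2^2}\}$.

Given $L\in\R^{k\times n}$, $A\in\R^{m\times n}$ and $b\in\R^m$, with $m\geq1$, consider
$$(P)\quad\Min_{x\in\cA}Lx,\qquad \cA=\{x\in\R^n_+:Ax=b\}.$$
A point $x\in\cA$ is \textit{efficient} if no $x'\in\cA$ satisfies $Lx-Lx'\in K\setminus\{0\}$. The set of efficient solutions is denoted by $\cE$. By \cite[Theorem 1]{BGW}, a point $x\in\cA$ is efficient if and only if it minimizes $\lambda^TLx$ over $\cA$ for some $\lambda\in K^{*0}$.

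In the duals of Isermann \cite{I} and Jahn \cite{J} the constraint $Ax=b$ receives a matrix multiplier $U\in\R^{k\times m}$ and the dual objective is $Ub$. These duals can fail when $b=0$. Hamel, Heyde, L\"ohne, Tammer and Winkler \cite{H} repaired this with the set-valued objective
$$h^H(U)=Ub+\Min\big((L-UA)(\R^n_+),K\big),$$
where $\Min(\cdot,K)$ denotes the set of minimal elements. Bo\c t, Grad and Wanka \cite{BGW} showed that the same is achieved by
$$(D)\quad\Max_{(\lambda,U,v)\in\cB}(Ub+v),$$
where
$$\cB=\{(\lambda,U,v)\in K^{*0}\times\R^{k\times m}\times\R^k:\lambda^Tv=0,\ (L-UA)^T\lambda\geqq0\}.$$
Their strong duality statement \cite[Theorem 3]{BGW} gives, for each $x\in\cE$, an element of
$$\cM(x)=\{U:\ Lx=Ub+v\mbox{ for some }\lambda,v\mbox{ with }(\lambda,U,v)\in\cB\}.$$
We call the elements of $\cM(x)$ the \textit{multipliers} of $x$.

The matrix constructed in \cite{BGW} depends on $x$. In scalar linear programming there is no such dependence, because each dual optimal solution is complementary to all primal ones. With the objective $Ub$, one matrix can reach only one minimal value. In $(D)$, however, the vector $v$ can absorb the dependence on $x$. This leads us to the set of \textit{common multipliers}
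$$\cM=\bigcap_{x\in\cE}\cM(x),$$
understood as $\R^{k\times m}$ if $\cE=\emptyset$. When is $\cM$ nonempty, and what can it look like?

Matrix multipliers have been studied through vector Lagrangians and their saddle points by White \cite{W} and by Gourion and Luc \cite{GL}, and for multiobjective integer programs by Dunbar, Sinha and Schaefer \cite{DSS}. The dual $(D)$ was extended to infinite dimensions in \cite{BG}. We know of no earlier result on the topology of $\cM$ or on the complexity of deciding whether it is empty.

We first settle the case $k\leq2$ and show that the topology of $\cM$ is restricted when $k=3$ and $K$ is polyhedral. We then prove a universality theorem, in the spirit of Mn\"ev's theorem for oriented matroids \cite{Mn}, for all remaining cones except half-lines. Finally we determine, up to polynomial-time Turing reductions, the complexity of deciding whether $\cM\neq\emptyset$ for every rational polyhedral cone other than a half-line, and for the Lorentz cone. All the hard examples have $b=0$, the case for which $(D)$ was brought back in \cite{BGW}.

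\section{Common multipliers for $(P)$ and $(D)$}

Let $J(x)=\{j:x_j\neq0\}$ be the support of $x$. For $J\subseteq\{1,\dots,n\}$ put
$$Q_J=\{(\lambda,z)\in\R^k\times\R^m:\ L^T\lambda-A^Tz\geqq0,\ (L^T\lambda-A^Tz)_j=0\ \forall j\in J\},$$
and let $N_J$ be the projection of $Q_J$ onto the $\lambda$-space. For $x\in\cA$, scalar linear programming duality gives
\begin{equation}\label{E1}
N_{J(x)}=\{\lambda:\ \lambda^TLx\leq\lambda^TLx'\ \forall x'\in\cA\}=T_x^*,
\end{equation}
where $T_x=\cone(L(\cA)-Lx)$ is a polyhedral cone. The equation $Lx=Ub+v$ means $v=(L-UA)x$, so
\begin{equation}\label{E2}
U\in\cM(x)\iff(\lambda,U^T\lambda)\in Q_{J(x)}\mbox{ for some }\lambda\in K^{*0}.
\end{equation}

\textit{Remark 1.} Apply \cite[Theorem 1]{BGW} to the Lagrangian relaxation $\Min_{x\geqq0}(Lx+U(b-Ax))$. It shows that \eqref{E2} holds exactly when $x$ is efficient for this relaxation, that is, when $Lx\in h^H(U)$. Thus $U\in\cM$ if and only if $\Min(L(\cA),K)\subseteq h^H(U)$, and everything below applies to the dual of \cite{H} as well.\medskip

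Let $J_1,\dots,J_\nu$ be the inclusion-maximal supports of efficient solutions. They correspond to the maximal efficient faces of $\cA$. Fix $x^i\in\cE$ with $J(x^i)=J_i$, and write $Q_i=Q_{J_i}$ and $N_i=N_{J_i}$. Part (b) of the next lemma is a form of the familiar correspondence between efficient faces and cells of weights (compare \cite{HL}).\medskip

\textbf{Lemma 1.} \textit{The following assertions hold.
\begin{enumerate}
\item[(a)] $U\in\cM$ if and only if there are $\lambda^1,\dots,\lambda^\nu\in K^{*0}$ with $(\lambda^i,U^T\lambda^i)\in Q_i$ for all $i$.
\item[(b)] The sets $N_i\cap K^{*0}$ are nonempty and pairwise disjoint, and $N_i\cap K^{*0}=\lin N_i\cap K^{*0}$.
\item[(c)] If $\cM\neq\emptyset$, then $\nu\leq(n+1)^{k-1}$.
\end{enumerate}}

\textbf{Proof.} (a) This follows from \eqref{E2}, since the support of each efficient solution lies in some $J_i$.

(b) Nonemptiness is the efficiency of $x^i$. Let $\lambda\in N_i\cap K^{*0}$ and let $x$ minimize $\lambda^TLx$ over $\cA$. Then $(x+x^i)/2$ is efficient, so maximality gives $J(x)\subseteq J_i$, and hence $N_i\subseteq N_{J(x)}$. Taking $x=x^j$ proves disjointness.

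Suppose that $\lambda$ lies in the relative boundary of $N_i=T_{x^i}^*$. Then some element of $N_i^*=T_{x^i}$ is orthogonal to $\lambda$ but not to all of $N_i$. We may take it to be $Lx-Lx^i$ with $x\in\cA$. This $x$ minimizes $\lambda^TLx$, so $N_i\subseteq N_{J(x)}$. By \eqref{E1}, $Lx-Lx^i$ is then orthogonal to $N_i$, a contradiction. Thus the connected set $\lin N_i\cap K^{*0}$ meets $N_i$ and misses its relative boundary, so it lies in $N_i$.

(c) Take $U$ and $\lambda^i$ as in (a), and let $Z_i\supseteq J_i$ index the columns of $L-UA$ that are orthogonal to $\lambda^i$. If $Z_i=Z_j$, then $\lambda^i\in N_j$, so $i=j$ by (b). Each $Z_i$ indexes all the columns in a subspace spanned by at most $k-1$ columns, and there are at most $(n+1)^{k-1}$ such subspaces.\eop

\textbf{Theorem 1.} \textit{If $\nu\leq2$, then $\cM\neq\emptyset$. For $k\leq2$ the converse holds as well.}\medskip

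\textbf{Proof.} Choose $(\lambda^i,z^i)\in Q_i$ with $\lambda^i\in K^{*0}$. By Lemma 1(b), any two of the $\lambda^i$ are linearly independent. If $\nu\leq2$, there is therefore a $U$ with $U^T\lambda^i=z^i$ for all $i$, and $U\in\cM$.

For $k=1$ we always have $\nu\leq1$. Let $k=2$ and $\nu\geq3$, and suppose that $U$ and $\lambda^i$ are as in Lemma 1(a). The weights lie in an open half-plane, so after renumbering $\lambda^2=\alpha\lambda^1+\beta\lambda^3$ with $\alpha,\beta>0$. The vectors $(L-UA)^T\lambda^i$ are nonnegative and the second one vanishes on $J_2$. Hence so does the first, and $\lambda^1\in N_2$. This contradicts Lemma 1(b).\eop

We turn to three objectives and a polyhedral cone. If $k=3$ and $\nu\geq2$, Lemma 1(b) shows that each $N_i$ has dimension one or two. For $w\in\R^3$ define
$$I(w)=\{i:\ \dim N_i=2\mbox{ and }Lx^i-w\mbox{ is orthogonal to }N_i\}.$$
Whenever $(\lambda,U^T\lambda)\in Q_i$, we have
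\begin{equation}\label{E3}
\lambda\in\lin N_i\quad\mbox{and}\quad\lambda^T(Lx^i-Ub)=0.
\end{equation}
For $i\notin I(Ub)$, these conditions confine $\lambda$ to a line determined by $Ub$. The next lemma shows that only a bounded number of weights remain free.\medskip

\textbf{Lemma 2.} \textit{Let $k=3$ and $\nu\geq2$, and let $K^*$ be generated by $\kappa$ vectors. Then $|I(w)|\leq\kappa$ for every $w\in\R^3$.}\medskip

\textbf{Proof.} Let $i\in I(w)$. The cone $T_{x^i}=N_i^*$ contains the line $N_i^\perp$, so $L(\cA)$ contains a segment through $Lx^i$ parallel to this line. Choose $y^i\neq w$ on that segment and put $a_i=y^i-w$. Then $a_i^\perp=\lin N_i$. For $j\in I(w)$ and $\lambda\in N_j$ we have $\lambda^Ty^i\geq\lambda^TLx^j=\lambda^Tw$, so
\begin{equation}\label{E4}
a_i^T\lambda\geq0\qquad\forall i,j\in I(w)\ \ \forall\lambda\in N_j.
\end{equation}
The set $O_i=\{\lambda\in K^{*0}:a_i^T\lambda<0\}$ is nonempty, because the plane $a_i^\perp$ meets the open set $K^{*0}$.

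Suppose that $\mu\in O_i\cap O_j$ with $i\neq j$, and take $\lambda\in N_i\cap K^{*0}$. By \eqref{E4} and Lemma 1(b), $a_j^T\lambda>0$. Some $\mu'$ strictly between $\lambda$ and $\mu$ therefore satisfies $a_j^T\mu'=0$ and $a_i^T\mu'<0$. Lemma 1(b) gives $\mu'\in N_j$, contrary to \eqref{E4}. So the sets $O_i$ are pairwise disjoint.

Each $a_i$ is negative on some generator of $K^*$. No generator can serve two indices, since it is a limit of points of $K^{*0}$. Hence $|I(w)|\leq\kappa$.\eop

We shall use the Vietoris--Begle theorem \cite[Section 6.9]{Sp}: a continuous surjection between compact Hausdorff spaces with contractible fibres induces isomorphisms in \v Cech cohomology. For the dimension and the triangulation of semialgebraic sets we refer to \cite[Chapter 5]{BPR}.\medskip

\textbf{Theorem 2.} \textit{Let $k\leq3$, let $K^*$ be generated by $\kappa$ vectors, and suppose that $\cM$ is nonempty and compact. Then the cohomology of $\cM$ vanishes in all degrees greater than $\kappa+3$.}\medskip

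\textbf{Proof.} If $\nu=0$, or if $\nu=1$ and $k\geq2$, then $\cM$ contains a line and is not compact. In the other cases with $k\leq2$, all $N_i$ are one-dimensional and $\cM$ is convex by Lemma 1(a). So let $k=3$ and $\nu\geq2$.

Let $\Gamma_i$ be the set of unit vectors in $\lin N_i\cap K^*$. It is either a point of $K^{*0}$, or a closed circular arc of length at most $\pi$ all of whose points, except the ends, lie in $K^{*0}$. For $U\in\cM$ put
$$\Gamma_i(U)=\{\lambda\in\Gamma_i:(\lambda,U^T\lambda)\in Q_i\}.$$
This is the set of unit vectors of a closed convex cone that meets $K^{*0}$. It is thus a point or a closed subarc of $\Gamma_i$. The set
$$X=\{(U,\lambda^1,\dots,\lambda^\nu):U\in\cM,\ \lambda^i\in\Gamma_i(U)\ \forall i\}$$
is compact and semialgebraic, and its projection onto $\cM$ has contractible fibres.

Let $X'$ be the image of $X$ under $(U,\lambda^1,\dots,\lambda^\nu)\mapsto(Ub,\lambda^1,\dots,\lambda^\nu)$. We claim that the fibres of this map are convex. Let $U$ and $U'$ belong to the same fibre. For each $i$ the sets $\Gamma_i(U)$ and $\Gamma_i(U')$ share a point of $K^{*0}$. This is clear if $\lambda^i\in K^{*0}$. Otherwise $\lambda^i$ is an end of $\Gamma_i$, and both sets are nondegenerate subarcs starting there. By Lemma 1(a), every convex combination of $U$ and $U'$ lies in $\cM$, and it belongs to the same fibre.

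Consequently $\cM$, $X$ and $X'$ have the same cohomology. By \eqref{E3} and Lemma 2, the fibres of the projection of $X'$ onto its first component $w\in\R^3$ have dimension at most $\kappa$. So $X'$ is a compact semialgebraic set of dimension at most $\kappa+3$.\eop

\section{Universality of the set of common multipliers}

In this section $k\geq3$. The examples are built from the dual side. We prescribe the cone $\Lambda$ of weights for which the scalarized problem is bounded. Some of its extreme rays lie in $K^{*0}$ and impose linear conditions on $U$. Some of its two-dimensional faces cross $K^{*0}$ from side to side, and each of these imposes one quadratic equation.

For $r\geq1$, an \textit{$r$-frame} for $K$ consists of rational vectors $q_0,\dots,q_k$ and $p_i^\pm,c_i^\pm$ $(i=1,\dots,r)$, together with a finite set of rational \textit{spare points}, subject to the following conditions.
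\begin{enumerate}
\item[(F1)] The cone $\Lambda$ generated by the $q_l$ and the $p_i^\pm$ is pointed. The cones $R_l=\R_+q_l$ and $C_i=\cone\{p_i^-,p_i^+\}$ are faces of $\Lambda$, called \textit{marked}, and any two of them meet only in $0$.
\item[(F2)] Any $k$ of the vectors $q_0,\dots,q_k$ are linearly independent, and so are $q_3,\dots,q_k,p_i^-,p_i^+$ for each $i$.
\item[(F3)] Each $q_l$ lies in $K^{*0}$, and $c_i^-,c_i^+$ are linearly independent elements of $C_i\cap K^{*0}$.
\item[(F4)] The spare points lie in $\Lambda\cap K^{*0}$ and in no marked face. Every face of $\Lambda$ that meets $K^{*0}$ contains a marked face or a spare point.
\end{enumerate}

\textbf{Lemma 3.} \textit{Let $K$ be a fixed cone that is not a half-line. Then a $1$-frame exists. If $k\geq4$ or $K$ is not polyhedral, an $r$-frame exists for every $r$. If $k\geq4$ or $K$ is the Lorentz cone, one can be computed in time polynomial in $r$.}\medskip

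\textbf{Proof.} Choose linearly independent $u,u'\in K$. There are rational vectors $e_1\in K^{*0}$ and $e_k$ with $u^Te_k>0>u'^Te_k$. They are linearly independent, so we can complete them to a rational basis $e_1,\dots,e_k$, in which we now write the weights. Fix rational numbers $0<\eta<1<\tau$ such that every $\lambda$ with $\|\lambda-e_1\|_\infty\leq2\eta$ satisfies
\begin{equation}\label{E5}
\lambda\in K^{*0},\qquad u^T(\lambda-\tau e_k)<0,\qquad u'^T(\lambda+\tau e_k)<0.
\end{equation}

\textit{Case $k\geq4$.} Let $\gamma(a)=(1,a,\dots,a^{k-1})^T$ and $a_j=\eta j/(k+r)$ for $0\leq j\leq k+r$. Put
$$q_l=\gamma(a_l),\qquad p_i^\pm=\gamma(a_{k+i})\pm\tau e_k,\qquad c_i^\pm=\gamma(a_{k+i})\pm\eta e_k.$$
Since $k\geq4$, the functional $\lambda_3-2a_j\lambda_2+a_j^2\lambda_1$ takes the value $(a-a_j)^2$ at $\gamma(a)+te_k$. These functionals expose the marked faces, which gives (F1). Condition (F2) follows from Vandermonde determinants, working modulo $e_k$ for its second part. Condition (F3) follows from \eqref{E5}.

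A face containing $p_i^+$ and $p_j^-$ contains $C_i$, because $p_i^++p_j^-=p_i^-+p_j^+$. A nonzero face that contains no marked face is therefore generated by vectors $p_i^+$ alone or by vectors $p_i^-$ alone. By \eqref{E5} it misses $K^{*0}$. So (F4) holds without spare points.

\textit{Case $k=3$, $r=1$.} On the parabola $t\mapsto(1,\eta(1-t^2/\tau^2),t)^T$, let $p_1^\pm$ correspond to $t=\pm\tau$, and let $q_0,\dots,q_3$ correspond to four distinct rational $t\in[-\eta,\eta]$. Put $c_1^\pm=e_1\pm\eta e_3$. The six generators form a convex hexagon. One edge is $[p_1^-,p_1^+]$, and every other edge contains some $q_l$. By \eqref{E5}, $p_1^\pm\notin K^{*0}$. This is a frame without spare points.

\textit{Case $k=3$, $r\geq2$, $K$ not polyhedral.} Now $K$ has interior points. So $K^*$ has a compact base $\Delta$ in a rational affine plane, and $\Delta$ has infinitely many extreme points. Take $4r$ of them in cyclic order and keep every second one. This gives a convex polygon $p_1^-,p_1^+,\dots,p_r^-,p_r^+$. The line through any of its edges has points of $\Delta$ strictly on both sides, so the midpoints of the edges lie in $K^{*0}$.

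Move the vertices slightly, to rational points outside $\Delta$, keeping them in strictly convex position and the midpoints in $K^{*0}$. Choose rational $q_0,\dots,q_3\in K^{*0}$ near the midpoint of $[p_r^+,p_1^-]$, on an outward parabolic arc from $p_r^+$ to $p_1^-$. If the arc is flat enough, all $2r+4$ points are in strictly convex position. Take $c_i^\pm$ on $[p_i^-,p_i^+]$ near its midpoint. As spare points take the midpoints of $[p_i^+,p_{i+1}^-]$ for $i<r$. Then (F1)--(F4) hold.

For the Lorentz cone, use rational coordinates in which $K^*=\{\lambda:\lambda_1,\lambda_3\geq0,\ \lambda_1\lambda_3\geq\lambda_2^2\}$. Let $p_i^-$ and $p_i^+$ be the points $(1,a,a^2)^T$ with $a=2i-1$ and $a=2i$. Let the $q_l$ be the points $(1,a,a^2+2(a-1)(2r-a))^T$ for four rational $a\in(1,2)$. The second parabola is concave and meets the first at $a=1$ and $a=2r$, so all these points are in strictly convex position. With $c_i^\pm=(2p_i^\pm+p_i^\mp)/3$ and the same choice of spare points, we obtain an explicit frame.\eop

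The next statement is the main step.\medskip

\textbf{Lemma 4.} \textit{For every $r$-frame there is a rational $\delta\in(0,1)$ with the following property. Let $\Pi=\{y\in\R^m:Hy\leqq\beta\}$ be a nonempty rational polytope, where $m\geq2r$ and $|y_j-1|\leq\delta$ on $\Pi$ for $j\leq2r$. Put
$$S_\Pi=\{y\in\Pi:\ y_{2i-1}y_{2i}=1,\ i=1,\dots,r\}.$$
Then there are rational matrices $L,A$ and an injective rational linear map $y\mapsto U_y$ such that, for $b=0$,
$$\cM=\{U_y:y\in S_\Pi\}.$$
For fixed $k$, the number $\delta$ is computable in polynomial time from the frame, and $L,A$ from the frame and $H,\beta$.}\medskip

\textbf{Proof.} By (F2) there are unique $\phi,\psi\in\Q^k$ such that $\phi$ is orthogonal to $q_2,q_3,\dots,q_k$, $\psi$ is orthogonal to $q_1,q_3,\dots,q_k$, and $\phi^Tq_0=\psi^Tq_0=1$. They form a basis of $\{q_3,\dots,q_k\}^\perp$. By (F2) again, $\phi^T\lambda$ and $\psi^T\lambda$ are linear coordinates on each plane $\lin C_i$. Let $U_y$ be the matrix whose $j$-th column is $y_j\phi$ for odd $j$ and $y_j\psi$ for even $j$. Then $U_y^Tq_0=y$, so $y\mapsto U_y$ is injective.

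Each of the two coordinates vanishes at no more than one point of $[c_i^-,c_i^+]$. Choose a rational $c_i$ in the open segment at which neither vanishes, and put $\sigma_i=\psi^Tc_i/\phi^Tc_i$. For $s\in\R$ define $c_i(s)\in\lin C_i$ by
$$\phi^Tc_i(s)=\phi^Tc_i,\qquad\psi^Tc_i(s)=s\,\psi^Tc_i.$$
This point depends affinely on $s$, and $c_i(1)=c_i$. Choose $\delta$ so that, for every $i$, both points $c_i(1\pm\delta)$ are positive combinations of $c_i^-$ and $c_i^+$. Then $c_i(s)\in C_i\cap K^{*0}$ whenever $|s-1|\leq\delta$.

To each marked face $F$ we attach a homogeneous linear system $G_F$ in $(\lambda,z)\in\R^k\times\R^m$:
$$\begin{array}{ll}
G_{R_0}: & Hz\leqq(\phi^T\lambda)\beta,\\
G_{R_1}: & z_j=0\mbox{ for even }j,\\
G_{R_2}: & z_j=0\mbox{ for odd }j,\\
G_{R_l}: & z=0\qquad(l\geq3),\\
G_{C_i}: & z_{2i-1}=\psi^T\lambda/\sigma_i,\quad z_{2i}=\sigma_i\phi^T\lambda.
\end{array}$$
Write each system as a list of inequalities $g(\lambda,z)\geq0$. Let $f_F$ be the sum of the facet functionals of $\Lambda$ that vanish on $F$, so that $f_F=0$ on $F$ and $f_F>0$ on $\Lambda\setminus F$.

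Let $W$ be the finite set consisting of the $q_l$, the $p_i^\pm$, the $c_i(1\pm\delta)$ and the spare points. Choose $z_i^\pm$ such that $(p_i^\pm,z_i^\pm)$ solves $G_{C_i}$. Let $\zeta$ bound the maximum norms of the $z_i^\pm$ and of all $U_y^T\lambda$ with $y\in\Pi$ and $\lambda\in W$. Finally, choose a rational $\omega>0$ so large that, for every marked $F$ and every inequality $g$ of $G_F$,
\begin{equation}\label{E6}
g(\lambda,z)+\omega f_F(\lambda)\geq0\qquad\mbox{if }\lambda\in W\setminus F\mbox{ and }\|z\|_\infty\leq\zeta.
\end{equation}
By convexity, the bound $\|U_y^T\lambda\|_\infty\leq\zeta$ also holds for $\lambda=c_i(s)$ with $|s-1|\leq\delta$, and so does \eqref{E6} when $F\neq C_i$. Define
$$Q=\{(\lambda,z):\ \lambda\in\Lambda,\ g(\lambda,z)+\omega f_F(\lambda)\geq0\mbox{ for all marked }F\mbox{ and all }g\mbox{ in }G_F\}.$$
Write this cone as $\{(\lambda,z):L^T\lambda-A^Tz\geqq0\}$, with one column of $L$ and $A$ for each inequality, and put $b=0$. For fixed $k$, all these choices, including the facets of $\Lambda$, can be computed in polynomial time.

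For any $y\in\Pi$, the pair $(q_l,U_y^Tq_l)$ solves $G_{R_l}$, so it belongs to $Q$ by \eqref{E6}. Likewise $(p_i^\pm,z_i^\pm)\in Q$. Hence $Q=Q_\emptyset$ projects onto $\Lambda$. Taking $x=0$ in \eqref{E1} gives $\Lambda=L(\cA)^*$, and therefore $L(\cA)=\Lambda^*$. As $x$ runs through $\cA$, the cones $N_{J(x)}=\Lambda\cap(Lx)^\perp$ thus run through all faces of $\Lambda$. Moreover, $x^T(L^T\lambda-A^Tz)=\lambda^TLx$ for $x\in\cA$. So \eqref{E2} shows that $U\in\cM$ if and only if
\begin{equation}\label{E7}
\begin{array}{c}
\mbox{every face of $\Lambda$ meeting $K^{*0}$ contains a point}\\
\lambda\in K^{*0}\mbox{ with }(\lambda,U^T\lambda)\in Q.
\end{array}
\end{equation}

Let $U\in\cM$. By \eqref{E7}, each marked face $F$ contains a nonzero $\lambda$ such that $(\lambda,U^T\lambda)$ solves $G_F$. The faces $R_1,\dots,R_k$ force the odd columns of $U$ to be multiples of $\phi$ and the even columns to be multiples of $\psi$. Hence $U=U_y$ for some $y$, and $R_0$ gives $y\in\Pi$. The face $C_i$ gives a nonzero $\lambda\in C_i$ with
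\begin{equation}\label{E8}
y_{2i-1}\phi^T\lambda=\psi^T\lambda/\sigma_i,\qquad y_{2i}\psi^T\lambda=\sigma_i\phi^T\lambda.
\end{equation}
Here $\phi^T\lambda\neq0$, for otherwise both coordinates of $\lambda$ would vanish. Eliminating $\psi^T\lambda$ yields $y_{2i-1}y_{2i}=1$. Thus $y\in S_\Pi$.

Conversely, let $y\in S_\Pi$. We have seen that $(q_l,U_y^Tq_l)\in Q$. The point $\lambda=c_i(y_{2i-1})$ lies in $C_i\cap K^{*0}$ and satisfies \eqref{E8}, so $(\lambda,U_y^T\lambda)\in Q$ by \eqref{E6}. The same inclusion holds for every spare point, again by \eqref{E6}. Now (F4) gives \eqref{E7}, and $U_y\in\cM$.\eop

To pass from the sets $S_\Pi$ to general semialgebraic sets, we express squares through reciprocals. This idea is due to Abrahamsen, Adamaszek and Miltzow \cite{AAM}.\medskip

\textbf{Theorem 3.} (universality) \textit{Suppose that $K$ is not a half-line, and that $k\geq4$ or $K$ is not polyhedral. Let $S\subseteq\R^d$ be a nonempty compact set defined by finitely many nonstrict polynomial inequalities with rational coefficients. Then there are rational $L,A$ such that, for $b=0$, a rational linear map sends $\cM$ homeomorphically onto $S$. The inverse is given by rational functions with rational coefficients.}\medskip

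\textbf{Proof.} Introduce a variable for each intermediate result in the evaluation of the polynomials, and express products by $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$. We obtain a set $S'$ defined by rational linear constraints and by $s\geq1$ equations of the form $\xi'=\xi^2$ between variables. A coordinate projection maps $S'$ bijectively onto $S$ and has a polynomial inverse. As $S'$ is compact, we may add the constraints that all variables lie in $[-\rho,\rho]$, for some integer $\rho\geq1$.

Take a $3s$-frame from Lemma 3 and its $\delta$ from Lemma 4, and put $\varepsilon=\delta/(2\rho)$. Replace each equation $\xi'=\xi^2$ by six new variables $\alpha_1,\dots,\alpha_6\in[1-\delta,1+\delta]$ and the constraints
$$\alpha_1=1+\varepsilon\xi,\qquad\alpha_3=1-\varepsilon\xi,\qquad\alpha_5=1-\varepsilon^2\xi',\qquad\alpha_2+\alpha_4=2\alpha_6,$$
$$\alpha_1\alpha_2=\alpha_3\alpha_4=\alpha_5\alpha_6=1.$$
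The numbers $\alpha_1,\alpha_3,\alpha_5$ are within $\delta/2$ of $1$, so their reciprocals automatically lie in the required interval. Since
$$\frac1{1+\varepsilon\xi}+\frac1{1-\varepsilon\xi}=\frac2{1-\varepsilon^2\xi^2},$$
the new constraints are solvable exactly when $\xi'=\xi^2$. In that case they determine the new variables as rational functions of $\xi$. Listing the new variables first, we obtain a set of the form $S_\Pi$, and Lemma 4 completes the proof.\eop

Together with Theorem 2, this identifies the cones for which universality holds.\medskip

\textbf{Corollary 1.} \textit{For a cone $K\subseteq\R^k$ that is not a half-line, the following are equivalent.
\begin{enumerate}
\item[(i)] Every nonempty compact semialgebraic set is homeomorphic to the set of common multipliers of some problem $(P)$ ordered by $K$.
\item[(ii)] The same holds for every sphere.
\item[(iii)] $k\geq4$, or $k=3$ and $K$ is not polyhedral.
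\end{enumerate}}

\textbf{Proof.} Clearly (i) implies (ii). Theorem 2 shows that (ii) implies (iii), since closed convex cones in the plane are polyhedral. A compact semialgebraic set is homeomorphic to a finite simplicial complex. Such a complex is cut out of a standard simplex by the equations $\prod_{j\in J}\xi_j=0$, where $J$ runs through the non-faces. So (iii) implies (i) by Theorem 3.\eop

\textit{Remark 2.} For rational data and a rational polyhedral cone, each nonempty $\cM(x)$ contains a rational matrix. This fails for $\cM$. For $K=\R^4_+$ and any real algebraic number $\alpha$, Theorem 3 with $S=\{\alpha\}$ gives a rational problem with exactly one common multiplier, whose entries generate the field $\Q(\alpha)$. Irrationality occurs for $K=\R^3_+$ too. Apply Lemma 4 with $r=1$, $m=2$ and the segment $y_1=(1+\varepsilon)y_2$ in $[1-\delta,1+\delta]^2$, where $\varepsilon\in(0,\delta)$ is rational and $1+\varepsilon$ is not a rational square.\medskip

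\textit{Remark 3.} For the problems of Lemma 4, nothing is gained by asking only for a continuous choice $x\mapsto V(x)\in\cM(x)$ on $\cE$. Given a marked face $F$, take $x$ with $N_{J(x)}=F$. For $t>0$ there is a unit vector $\lambda_t\in F$ with $(\lambda_t,V(tx)^T\lambda_t)\in Q$. Letting $t\to0$ along a subsequence gives a nonzero $\lambda\in F$ with $(\lambda,V(0)^T\lambda)\in Q$. This is all that was used to deduce $U=U_y$ with $y\in S_\Pi$, so $V(0)\in\cM$. Hence the lower bounds of the next section also apply to the existence of continuous multipliers.

\section{The complexity of the existence problem}

For a fixed cone $K$, let $\mathrm{CM}(K)$ be the problem of deciding, for rational $L,A,b$, whether $\cM\neq\emptyset$. We use the Turing model. Let ETR be the problem of deciding existential sentences over the reals, and let $\exists\R$ be the class of problems that reduce to ETR by polynomial-time many-one reductions. We need two known results.
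\begin{itemize}
\item It is $\exists\R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$; see \cite{AAM}.
\item When the total number of variables is fixed, deciding sentences over the reals and eliminating quantifiers take time polynomial in the length of the formula, the polynomials being written densely; see \cite{R} and \cite[Chapter 14]{BPR}.
\end{itemize}
That one quadratic condition on a polytope can be NP-hard goes back to Pardalos and Vavasis \cite{PV} and Matsui \cite{Ma}. We prove the version we need using a Klee--Minty cube, whose large planar shadows were exhibited in \cite{GHOT}.\medskip

\textbf{Theorem 4.} (lower bounds) \textit{Suppose that $K$ is not a half-line.
\begin{enumerate}
\item[(a)] If $k=3$, then $\mathrm{CM}(K)$ is NP-hard.
\item[(b)] If $k\geq4$, or if $K$ is the Lorentz cone, then $\mathrm{CM}(K)$ is $\exists\R$-hard.
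\end{enumerate}
Both assertions hold under many-one reductions and with $b=0$.}\medskip

\textbf{Proof.} In both parts we construct a polytope $\Pi$ and apply Lemma 4. If $\Pi$ turns out to be empty, we replace it by the point $(1+\delta,\dots,1+\delta)^T$, for which $S_\Pi$ is empty as well.

(a) Fix a $1$-frame and its $\delta$. Take a 3-SAT formula with variables numbered $0,\dots,d-1$. Consider $t=(t_0,\dots,t_d)$ subject to
\begin{equation}\label{E9}
t_d=0,\qquad t_j/5\leq t_{j-1}\leq1-t_j/5\quad(j=1,\dots,d).
\end{equation}
These constraints imply $0\leq t_j\leq1$. Put
$$\pi_j=(t_{j-1}-t_j/5)(1-t_{j-1}-t_j/5)\geq0,\qquad\xi=t_0-4\sum_{j=1}^d25^{-j}t_j\in[-1,1].$$
Iterating the identity
$$t_{j-1}(1-t_{j-1})=\pi_j+\frac4{25}\,t_j+\frac1{25}\,t_j(1-t_j)$$
gives $\xi-t_0^2=\sum_{j=1}^d25^{1-j}\pi_j$. Hence $\xi=t_0^2$ if and only if $t_{j-1}\in\{t_j/5,\,1-t_j/5\}$ for all $j$. In that case each of $t_0,\dots,t_{d-1}$ lies in $[0,1/5]$ or in $[4/5,1]$, and all $2^d$ patterns occur.

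Represent the literals by $t_j$ and $1-t_j$, and require for each clause that its three literals sum to at least $4/5$. Together with \eqref{E9} this defines a polytope $\Pi'$. The formula is satisfiable if and only if $\Pi'$ contains a point with $\xi=t_0^2$.

Put $\varepsilon=\delta/2$, and let $\Pi$ be the image of $\Pi'$ under the projective map
$$t\mapsto y=\frac1{1+\varepsilon t_0}\,\big(1,\ 1+2\varepsilon t_0+\varepsilon^2\xi,\ t_0,\dots,t_d\big)^T.$$
A description of $\Pi$ is obtained by homogenizing the constraints of $\Pi'$ and the formula for the second coordinate with $y_1$, and adding $y_1+\varepsilon y_3=1$ and $y_1\geq1/(1+\varepsilon)$. On $\Pi$ we have $|y_1-1|\leq\delta$, $|y_2-1|\leq\delta$ and
$$y_1y_2-1=\frac{\varepsilon^2(\xi-t_0^2)}{(1+\varepsilon t_0)^2}.$$
So $S_\Pi\neq\emptyset$ exactly when the formula is satisfiable.

(b) Apply the construction in the proof of Theorem 3 to the solution set, possibly empty, of a system from \cite{AAM}. One can take $\rho=16$, and $s$ is linear in the size of the system. By Lemmas 3 and 4 the construction takes polynomial time.\eop

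We now prove matching upper bounds. The argument with Cramer's rule in part (b) is the one used for a single parameter by Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL}. Lemma 2 is what makes it applicable here.\medskip

\textbf{Theorem 5.} (upper bounds) \textit{Let $K$ be defined by polynomial conditions with rational coefficients.
\begin{enumerate}
\item[(a)] If $k\leq2$ and $K$ is rational polyhedral, then $\mathrm{CM}(K)$ is solvable in polynomial time.
\item[(b)] If $k=3$ and $K$ is rational polyhedral, then $\mathrm{CM}(K)$ is solvable in polynomial time with an NP oracle.
\item[(c)] In all cases, $\mathrm{CM}(K)$ is solvable in polynomial time with an ETR oracle.
\end{enumerate}}

\textbf{Proof.} (a) By Theorem 1 we only have to decide whether $\nu\leq2$, and we may assume that $k=2$ and $\cA\neq\emptyset$. Parametrize the rays of $K^{*0}$ by $\lambda(t)=\lambda'+t\lambda''$, where $t$ runs through an open interval $\Omega$ with rational or infinite ends. The function $t\mapsto\inf_{x\in\cA}\lambda(t)^TLx$ is concave and piecewise affine on the closed interval where it is finite. Count the ends of that interval among its breakpoints. By \eqref{E1} and Lemma 1(b), $\nu$ is the number of breakpoints in $\Omega$ if there are any, and $\nu\leq1$ otherwise.

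Linear programming finds a rational $t\in\Omega$ at which the function is finite, or shows that $\cE=\emptyset$. To find the next breakpoint to the right of $t$, minimize $\lambda''^TLx$ over the optimal face for $\lambda(t)$. If this problem is unbounded, $t$ is the right end of the interval. Otherwise take a minimizer $x$ and maximize $t'$ subject to $\lambda(t')\in N_{J(x)}$. Proceed symmetrically to the left. We can stop after three breakpoints, so a bounded number of linear programs suffices.

(c) We first list $J_1,\dots,J_\nu$. Suppose that $J_1,\dots,J_s$ have been found. Ask whether there is a set $J$, contained in none of them, such that $J$ is the support of a point of $\cA$ and $N_J\cap K^{*0}\neq\emptyset$. This question is in $\exists\R$, since $K^{*0}$ has a fixed semialgebraic description. It remains so if we prescribe a lower bound on $|J|$ and some elements of $J$. Polynomially many queries therefore produce such a $J$ of largest cardinality, if one exists, and this $J$ is a new maximal support.

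If more than $(n+1)^{k-1}$ sets are found, then $\cM=\emptyset$ by Lemma 1(c). Otherwise Lemma 1(a) expresses $\cM\neq\emptyset$ by an existential sentence of polynomial length.

(b) Now $K^{*0}$ is given by strict rational linear inequalities. The queries used in (c) to list the $J_i$ are thus in NP: guess $J$ and test it by linear programming. It remains to show that, given the list, $\cM\neq\emptyset$ has a certificate checkable in polynomial time.

By Theorem 1 we may assume that $\nu\geq3$. Compute rational points $x^i$ and the spaces $\lin N_i$, which are the projections of the spaces $\lin Q_i$. If $\dim N_i=1$, fix a rational $\lambda^i\in N_i\cap K^{*0}$. If $\dim N_i=2$, fix a rational vector $d_i$ spanning $N_i^\perp$. Among the indices of the second kind, guess a set $I$ with $|I|\leq\kappa$, where $\kappa$ is the number of generators of $K^*$. For each remaining index of the second kind, guess a sign and put
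$$\lambda^i=\pm\,d_i\times(Lx^i-w).$$
All the weights are now affine functions of $\theta=(w,(\lambda^i)_{i\in I})$, a vector with at most $3+3\kappa$ entries.

We claim that $\cM\neq\emptyset$ if and only if, for some guess and some $\theta$, all $\lambda^i(\theta)$ lie in $K^{*0}$ and the system
\begin{equation}\label{E10}
(\lambda^i(\theta),U^T\lambda^i(\theta))\in Q_i\qquad(i=1,\dots,\nu)
\end{equation}
has a solution $U$. Sufficiency is Lemma 1(a). For necessity, take $U\in\cM$, $w=Ub$ and $I=I(w)$, and use \eqref{E3} and Lemma 2.

The system \eqref{E10} has the form $G(\theta)u\geqq g(\theta)$, where $u$ lists the entries of $U$ and the coefficients are affine in $\theta$. If it is solvable, consider a minimal face of its solution set. This shows that there is a solution obtained by choosing a nonsingular square submatrix of $G(\theta)$, possibly empty, solving the corresponding equations, and setting the other unknowns to zero. Guess the rows and columns of this submatrix. By Cramer's rule, the conditions that it be nonsingular, that the resulting $u$ be feasible, and that all $\lambda^i(\theta)$ lie in $K^{*0}$ become polynomial sign conditions on $\theta$. Their degrees are polynomially bounded and the number of variables is fixed. So their coefficients can be computed by interpolation, and their consistency can be decided, in polynomial time.\eop

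Theorems 4 and 5 combine into the following classification.\medskip

\textbf{Corollary 2.} \textit{Let $K$ be a rational polyhedral cone that is not a half-line, for instance $\R^k_+$ with $k\geq2$. Under polynomial-time Turing reductions, $\mathrm{CM}(K)$ is polynomial for $k=2$, equivalent to SAT for $k=3$, and equivalent to ETR for every $k\geq4$. For the Lorentz cone it is equivalent to ETR.}\medskip

\textit{Remark 4.} The hardness does not come from solving $(P)$. In the instances of Theorem 4, the sets $J_i$ correspond to the marked faces and to the two-dimensional faces carrying spare points, and they can be computed by linear programming. In part (a) there are just five of them. Conversely, the proof of Theorem 5 shows that once the sets $J_i$ are supplied, one nondeterministic certificate suffices in (b) and one existential sentence suffices in (c).\medskip

The last result locates the source of the hardness. Call $(P)$ \textit{nondegenerate} if, for each $x\in\cA$, the columns of $A$ indexed by $J(x)$ span $\R^m$. If $A$ has rank $m$, this holds for all $b$ outside finitely many hyperplanes. It never holds for $b=0$.\medskip

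\textbf{Theorem 6.} \textit{Let $K$ be fixed and defined by polynomial conditions with rational coefficients. Given a nondegenerate problem $(P)$ with rational data and the sets $J_1,\dots,J_\nu$, one can decide in polynomial time whether $\cM\neq\emptyset$.}\medskip

\textbf{Proof.} We may assume that $\nu\geq1$. For each $i$, choose $m$ linearly independent columns of $A$ with indices in $J_i$. Let $U_i$ be the matrix for which the corresponding columns of $L-U_iA$ vanish. Then $(\lambda,z)\in Q_i$ implies $z=U_i^T\lambda$.

We claim that $\cM\neq\emptyset$ if and only if there are $s\leq k$, indices $i_1,\dots,i_s$ and linearly independent $\mu^1,\dots,\mu^s\in\R^k$ such that, for each $i$, some $\alpha\in\R^s$ satisfies
\begin{equation}\label{E11}
\sum_{l=1}^s\alpha_l\mu^l\in K^{*0},\qquad\sum_{l=1}^s\alpha_l\big(\mu^l,U_{i_l}^T\mu^l\big)\in Q_i.
\end{equation}
For necessity, let $\mu^l=\lambda^{i_l}$ be a maximal linearly independent subfamily of the weights in Lemma 1(a). For sufficiency, choose $U$ with $U^T\mu^l=U_{i_l}^T\mu^l$ for all $l$, and apply Lemma 1(a).

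There are polynomially many choices of indices. For each choice, eliminate $\alpha$ from \eqref{E11} separately for every $i$. Then decide the conjunction of the resulting formulas and the independence condition, which involves at most $k^2$ variables. Every step has a bounded number of variables and therefore takes polynomial time.\eop

\section{Conclusions}

The duality statements for $(P)$ and $(D)$ in \cite{BGW} hold uniformly in the number of objectives and in the ordering cone. The question of whether one multiplier serves all efficient solutions depends on both. For cones other than half-lines, the answers are as follows.

\begin{center}
\begin{tabular}{l|l|l}
ordering cone & compact sets $\cM$ & deciding $\cM\neq\emptyset$\\ \hline
$k=2$ & convex & polynomial\\
$k=3$, polyhedral & no cohomology above degree $\kappa+3$ & equivalent to SAT\\
$k=3$, not polyhedral & universal & equivalent to ETR\\
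$k\geq4$ & universal & equivalent to ETR
\end{tabular}
\end{center}

The middle column holds for every cone of the stated kind. The last column refers to Turing reductions, and it is proved for rational polyhedral cones in the first, second and fourth rows and for the Lorentz cone in the third.

The dividing line is the number of two-dimensional cones of weights that can cross $K^{*0}$ independently of one another. Three objectives and a polyhedral cone allow only boundedly many, while a fourth objective or a nonpolyhedral cone allows arbitrarily many. Each can encode a quadratic equation when the problem is degenerate, as it is for $b=0$. For nondegenerate problems whose maximal efficient faces are known, the question is polynomial for every fixed number of objectives.

\end{document}
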